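# Exact moderate deviations laws for Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ryzhov bounded the error probabilities of Gaussian process regression in terms of the mesh norm of the design. We replace their inequality by two-sided laws, for kernels whose spectral density decays like $|\xi|^{-d-s}$. For deterministic designs, we find the exponent of the probability of false ordering and characterize the best constant in a mesh norm bound. For $n$ independent random design points, we prove a large deviations principle with speed $n^{s/(d+s)}$ and a non-quadratic rate function, as well as an almost sure law with speed $(n/\log\log n)^{s/d}$. A sharp isoperimetric inequality gives the random-design constants in closed form, in every dimension, for a range of kernels that includes the Matérn kernels of smoothness 1/2, 3/2 and 5/2.

## 1 Introduction

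Let $D\subset\mathbb R^d$ be compact with nonempty interior, and consider the model
$$f(x)=m(x)+\mathcal E(x),\qquad x\in D,$$
where $m$ is known and $\mathcal E$ is a centered stationary Gaussian process. We observe $f$ without noise on a design $X_n=\{x_1,\dots,x_n\}\subset D$ and estimate it by its conditional mean $\hat f_n$. The mesh norm of the design is $h_n=\max_{y\in D}\operatorname{dist}(y,X_n)$.

Suppose that the spectral density is $O(|\xi|^{-d-s})$. The main theorem of Li & Ryzhov (2022, Theorem 3.1) is a large deviations upper bound, at speed $h_n^{-s/2}$, for the vector $(\hat f_n(x),\hat f_n(x^*),f(x),f(x^*))$. For the probability of false ordering,
$$\pi_n(x,x^*)=P\big(\hat f_n(x)\le \hat f_n(x^*)-\delta\ \big|\ f(x)\ge f(x^*)\big),$$
it gives $\pi_n\le C_1\exp(-C_2\delta^2h_n^{-s/2})$. For uniform random designs, the speed becomes $(n/\log n)^{s/(2d)}$. Li and Ryzhov leave open whether these bounds can be improved and whether two-sided laws hold. They also point out that the mesh norm discriminates poorly between designs.

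We answer these questions when the spectral density is asymptotic to $c_\phi|\xi|^{-d-s}$, by proving large deviations principles for the same vector. Their consequences for false ordering are as follows. For every deterministic design that becomes dense and does not contain both points,
$$\log\pi_n(x,x^*)\sim-\frac{\delta^2}{2c_\phi\,\big(G(X_n-x)+G(X_n-x^*)\big)},\tag{1}$$
where the set function $G$ depends only on $d$ and $s$. At interior points,
$$\limsup_{n\to\infty}h_n^s\log\pi_n(x,x^*)\le-\frac{\delta^2}{4c_\phi\Lambda},\tag{2}$$
where $\Lambda=\Lambda(d,s)$, and some design attains equality.

Our principal results concern design points drawn independently from a density $g$. Here the mesh norm does not even give the right speed. Write $\pi_n^X$ for the probability computed with the realized design held fixed. Then, almost surely,
$$\limsup_{n\to\infty}\Big(\frac{\log\log n}{n}\Big)^{s/d}\log\pi_n^X(x,x^*)=-\frac{\delta^2\,\bar g^{\,s/d}}{2c_\phi\Theta}.\tag{3}$$
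If the probability is also taken over the design, then
$$\log\pi_n(x,x^*)\sim-\kappa\,(n\bar g)^{\frac s{d+s}}\,\delta^{\frac{2d}{d+s}},\qquad \kappa=\frac{d+s}{s}\Big(\frac{s}{2d\,c_\phi\Theta}\Big)^{\frac d{d+s}}.\tag{4}$$
The quantity $\bar g$ is an explicit function of $g(x)$ and $g(x^*)$, whose form changes at $s=d$. The constant $\Theta=\Theta(d,s)$ is the value of a shape optimization problem: it measures the largest prediction variance that a hole of unit volume can produce. For $s\in(0,1]\cup[3,5]$ with $d+s\ge2$, we prove that a ball is an optimal hole. Writing $\omega_d$ for the volume of the unit ball, this gives
$$\Theta=\frac{2\,\Gamma(d/2)}{2^{d+s}\,\pi^{d/2}\,s\,\Gamma\big(\tfrac{d+s}2\big)^2\,\omega_d^{s/d}}.\tag{5}$$

The strongest earlier tail bound that we know is due to Wang et al. (2020), who proved Gaussian concentration for the uniform error. Together with the variance bound of Wu & Schaback (1993), it already gives the speed $h_n^{-s}$ with an unspecified constant. The same speed follows from the single-point bound of Li and Ryzhov by a union bound. What is new in (1)–(2) is therefore the exact exponent and the optimal constant. For random designs, these earlier bounds give the conditional speed $(n/\log n)^{s/d}$, and (3) improves this order. Tuo & Wang (2020) and Winkle et al. (2025) give further convergence rates, and Krieg & Sonnleitner (2020) determine the order of the approximation error of random points. To our knowledge, no large deviations principle has been proved for GP regression with a random design.

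Several of our ideas have precedents. Stein (1993) showed that only the spectral tail matters for the prediction variance under dense sampling; see also Bevilacqua & Araya (2026). The decoupling of errors at distinct points is a relative of the screening effect (Stein, 2002, 2011). The competition behind (4), between the probability of a hole and an energy, is that of Donsker & Varadhan (1975). Its exponent can be anticipated from local variance bounds, so the work lies in proving that the limit exists and identifying it. The proof of (3) follows the Borel–Cantelli scheme for sample minima (Robbins & Siegmund, 1972). Precedents for (5) are discussed in Section 6.

Section 2 contains the assumptions and analytic preliminaries. Sections 3 and 4 prove the large deviations principles for deterministic and random designs. Section 5 derives (1)–(4). The proof of (5) involves no probability and is postponed to Section 6. Section 7 lists what remains open.

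## 2 Gaussian process regression and approximation theory

### 2.1 Definitions and assumptions

We write $\tilde u(\xi)=\int e^{-i\xi\cdot y}u(y)\,dy$ for the Fourier transform and $|A|$ for Lebesgue measure. The covariance of $\mathcal E$ is
$$k(x,y)=(2\pi)^{-d}\int e^{i\xi\cdot(x-y)}\tilde\phi(\xi)\,d\xi,$$
where $\tilde\phi$ is even, positive and integrable. For constants $s,c_\phi>0$, we use two conditions.

* **(A1)** $\limsup_{|\xi|\to\infty}|\xi|^{d+s}\tilde\phi(\xi)\le c_\phi$.
* **(A2)** $\lim_{|\xi|\to\infty}|\xi|^{d+s}\tilde\phi(\xi)=c_\phi$, and $1/\tilde\phi$ is locally bounded.

Condition (A1) is the spectral assumption of Li and Ryzhov and is **assumed throughout**. Condition (A2) is needed only for lower bounds. The Matérn kernel of smoothness $\nu$ satisfies it with $s=2\nu$.

In the usual matrix notation, the conditional mean is
$$\hat f_n(x)=m(x)+k(x,X_n)\,k(X_n,X_n)^{-1}\big(f(X_n)-m(X_n)\big).$$
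The formula displayed by Li and Ryzhov omits the centering and agrees with this one when $m=0$. For a fixed design, the error $e_n=f-\hat f_n$ is a centered Gaussian process independent of $\hat f_n$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, with $\|u\|_{\mathcal H}^2=(2\pi)^{-d}\int|\tilde u|^2/\tilde\phi$. For points $z_i$ and real numbers $\gamma_i$,
$$\operatorname{Var}\sum_i\gamma_ie_n(z_i)=\max\Big\{\Big(\sum_i\gamma_iu(z_i)\Big)^2:\ \|u\|_{\mathcal H}\le1,\ u=0\text{ on }X_n\Big\}.\tag{6}$$
Indeed, both sides equal the squared distance in $\mathcal H$ from $\sum_i\gamma_ik(\cdot,z_i)$ to the span of the functions $k(\cdot,x_j)$.

Random vectors $Y_n$ satisfy the *large deviations principle* (LDP) with speed $a_n\to\infty$ and rate $I$ if, for all Borel sets $E$,
$$-\inf_{E^\circ}I\le\liminf_n\frac{\log P(Y_n\in E)}{a_n}\le\limsup_n\frac{\log P(Y_n\in E)}{a_n}\le-\inf_{\overline E}I.$$

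We use two standard facts about a centered Gaussian vector $e\in\mathbb R^K$ with covariance $\Sigma$.

* **(G1)** If $\Sigma\preceq\operatorname{diag}(b_i)$ with all $b_i>0$, then $\sum_ie_i^2/b_i$ is stochastically dominated by a chi-square variable with $K$ degrees of freedom. The tail of the latter at $t$ is $e^{-t/2+o(t)}$.
* **(G2)** If $\Sigma$ is invertible and $B$ is a ball centered at $0$, then $P(e\in y+B)\ge e^{-y^\top\Sigma^{-1}y/2}P(e\in B)$. This follows from a change of variables and Jensen's inequality.

### 2.2 Approximation theory

Put $\tau=(d+s)/2$, $N=\lfloor\tau\rfloor$ and $L=(1-\Delta)^{\tau/2}$. Let $H^\tau$ be the real Sobolev space on $\mathbb R^d$ with norm $\|u\|_\tau=\|Lu\|_2$. Its elements are bounded and continuous, and weak convergence in $H^\tau$ implies locally uniform convergence. Define
$$[u]^2=(2\pi)^{-d}\int|\xi|^{2\tau}|\tilde u(\xi)|^2\,d\xi.$$
Then $[u]\le\|u\|_\tau$ and $[u(\cdot/r)]^2=r^{-s}[u]^2$. The objects in (1)–(4) are
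$$\begin{aligned}
G(F)&=\sup\{u(0)^2:\ u\in H^\tau,\ [u]\le1,\ u=0\text{ on }F\},\qquad F\subset\mathbb R^d,\\
\Lambda&=\sup\{G(F):\ F\text{ meets every closed ball of radius }1\},\\
\Theta&=\sup\{u(0)^2:\ u\in H^\tau,\ [u]\le1,\ |\{u\ne0\}|\le1\}.
\end{aligned}$$
Thus $G$ is the analog of the posterior variance for the scale-invariant energy of polyharmonic splines (Duchon, 1977). By scaling,
$$G(rF)=r^sG(F),\qquad u(0)^2\le\Theta\,|\{u\ne0\}|^{s/d}\,[u]^2.\tag{7}$$

Call a sequence $(u_n)$ *normalized* if either $u_n\in\mathcal H$ and $c_\phi\|u_n\|_{\mathcal H}^2\le1$ for all $n$, or $u_n\in H^\tau$ and $[u_n]\le1$ for all $n$.

**Lemma 2.1.** *Let $(u_n)$ be normalized and let $\epsilon>0$. Along a subsequence, one of the following holds.*

*(a) For some numbers $t_n\to0$, the functions $t_nu_n$ converge locally uniformly to a nonzero polynomial.*

*(b) We can write $u_n=u_n^++u_n^-$, where $\|u_n^+\|_\tau^2\le1+\epsilon$, $u_n^+\to u^+$ weakly in $H^\tau$, and $u_n^-\to u^-$ locally uniformly with all derivatives. The derivatives of $u_n^-$ of order $N+1$ are uniformly bounded on $\mathbb R^d$, and $|u_n^-(y)|\le C(1+|y|)^{N+1}$.*

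**Proof:** Let $b(\xi)$ be $c_\phi/\tilde\phi(\xi)$ or $|\xi|^{2\tau}$, according to the type of normalization. Choose $R$ so that $(1+|\xi|^2)^\tau\le(1+\epsilon)b(\xi)$ for $|\xi|>R$. Let $u_n^+$ and $u_n^-$ be the parts of $u_n$ with frequencies $|\xi|>R$ and $|\xi|\le R$. Then $\|u_n^+\|_\tau^2\le1+\epsilon$, so a subsequence converges weakly.

For each integer $j\ge N+1$, we have $\int_{|\xi|\le R}|\xi|^{2j}/b<\infty$. By Cauchy–Schwarz, the derivatives of $u_n^-$ of order $j$ are uniformly bounded. Consider the Taylor polynomials of degree $N$ of $u_n^-$ at $0$. If their coefficients are bounded, the Arzelà–Ascoli theorem gives (b). Otherwise, dividing by the largest coefficient gives (a). □

**Lemma 2.2.** *If $\chi\in C_c^\infty$ and $w_n\to0$ weakly in $H^\tau$, then $\|\chi w_n\|_2\to0$ and $\|L(\chi w_n)-\chi Lw_n\|_2\to0$.*

**Proof:** The first claim follows from locally uniform convergence. For the second, write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. In Fourier variables, the operator $(L\chi-\chi L)L^{-1}$ has kernel
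$$(2\pi)^{-d}\,\tilde\chi(\xi-\eta)\,\big(\langle\xi\rangle^\tau-\langle\eta\rangle^\tau\big)\langle\eta\rangle^{-\tau}.$$
By the mean value theorem, its modulus is at most $b(\xi-\eta)/\langle\eta\rangle$ for a rapidly decreasing function $b$. The part with $|\eta|\le R$ is Hilbert–Schmidt, and the remainder has norm $O(1/R)$ by Young's inequality. Hence the operator is compact on $L^2$. We apply it to the weakly null sequence $Lw_n$. □

**Lemma 2.3.** *The constants $\Lambda$ and $\Theta$ are positive and finite. They are unchanged if only compactly supported $u$ are admitted.*

**Proof:** A small bump function shows positivity. If $\chi\in C_c^\infty$ equals $1$ near $0$, then $\chi(\cdot/R)u\to u$ in $H^\tau$ as $R\to\infty$. Truncation only enlarges the zero set, so the last claim follows.

If $\Lambda=\infty$, there is a normalized sequence with $u_n(0)\to\infty$ in which each $u_n$ has a zero in every closed unit ball. Case (b) of Lemma 2.1 is impossible, so some nonzero polynomial has a zero in every closed unit ball. But a polynomial has no zeros far out in a cone on which its leading homogeneous part is bounded away from zero in direction. This is a contradiction.

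If $|\{u\ne0\}|\le1$, then $|\tilde u|\le\|u\|_\infty$. Split the Fourier inversion integral at the centered ball of volume $(2\pi)^d/2$, and apply Cauchy–Schwarz outside it. This gives $\|u\|_\infty\le\frac12\|u\|_\infty+C[u]$, so $\Theta<\infty$. □

## 3 Large deviations for deterministic designs

Fix distinct points $z_1,\dots,z_K\in D$. Write $f(z)=(f(z_i))_{i\le K}$, and similarly for other functions. Set
$$Z_n=(\hat f_n(z),f(z)),\qquad \Sigma_n=\operatorname{Cov}e_n(z),\qquad G_{i,n}=G(X_n-z_i).$$
The vector of Li and Ryzhov is the case $K=2$. In this section, the $X_n$ may be any finite subsets of $D$ with $h_n\to0$. They need not be nested, well separated, or of size $n$.

### 3.1 Analysis of the posterior covariance

**Lemma 3.1.** *Let $(u_n)$ be normalized, with $u_n=0$ on $X_n$, and let $\epsilon>0$. Along a subsequence, there are $w_n\in H^\tau$ such that $w_n=u_n$ on $D$, $w_n\to0$ weakly, and $\limsup\|w_n\|_\tau^2\le1+\epsilon$.*

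**Proof:** Any locally uniform limit of multiples of $u_n$ vanishes on $D$. Since $D$ has interior points, case (b) of Lemma 2.1 holds, and $u^++u^-=0$ on $D$. Take $\chi_0\in C_c^\infty$ equal to $1$ on $D$, and put
$$w_n=(u_n^+-u^+)+\chi_0\,(u_n^--u^-).$$
The second term tends to $0$ in norm. The first tends to $0$ weakly, and its squared norm is $\|u_n^+\|_\tau^2-\|u^+\|_\tau^2+o(1)$. □

**Proposition 3.1.** *We have $G_{i,n}\to0$ for each $i$. Moreover:*

*(a) $\Sigma_n\preceq(1+o(1))\,c_\phi\operatorname{diag}(G_{i,n})$.*

*(b) Under (A2), $\Sigma_n\succeq(1-o(1))\,c_\phi\operatorname{diag}(G_{i,n})$.*

*(c) If $z_i$ is an interior point of $D$, then $\limsup h_n^{-s}G_{i,n}\le\Lambda$.*

**Proof:** It suffices to prove each claim, up to an arbitrary $\epsilon>0$, along some subsequence of any given subsequence. We may therefore use Lemma 3.1 freely. That lemma gives $u_n(z_i)\to0$ for every normalized sequence vanishing on the designs. Hence $G_{i,n}\to0$.

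Fix $\chi_i\in C_c^\infty$ with values in $[0,1]$, disjoint supports, and $\chi_i(z_i)=1$. If $z_i$ is interior, take $\chi_i$ supported in $D$.

(a) Let $\gamma\in\mathbb R^K$ depend on $n$ arbitrarily. By (6), there is a normalized sequence vanishing on the designs with $\gamma^\top\Sigma_n\gamma=c_\phi(\sum_i\gamma_iu_n(z_i))^2$. Take $w_n$ from Lemma 3.1. Since $\chi_iw_n$ vanishes on $X_n$, we have $|u_n(z_i)|\le G_{i,n}^{1/2}[\chi_iw_n]$. By Lemma 2.2,
$$\sum_i[\chi_iw_n]^2\le\sum_i\|\chi_iLw_n\|_2^2+o(1)\le1+\epsilon+o(1).\tag{8}$$
The claim follows by Cauchy–Schwarz.

(b) Choose $u_{i,n}\in H^\tau$ vanishing on $X_n$, with $[u_{i,n}]\le1$ and $u_{i,n}(z_i)\ge(1-\epsilon)G_{i,n}^{1/2}$. Let $w_{i,n}$ be given by Lemma 3.1. We may assume that $\sum_i\gamma_i^2G_{i,n}>0$. Let $t$ be the unit vector in the direction of $(\gamma_iG_{i,n}^{1/2})_i$, and put $u_n=\sum_it_i\chi_iw_{i,n}$. This function vanishes on $X_n$, and
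$$\sum_i\gamma_iu_n(z_i)\ge(1-\epsilon)\Big(\sum_i\gamma_i^2G_{i,n}\Big)^{1/2}.$$
Lemma 2.2 and the disjointness of the supports give $\|u_n\|_2\to0$ and
$$\|u_n\|_\tau^2=\sum_it_i^2\|\chi_iLw_{i,n}\|_2^2+o(1)\le1+\epsilon+o(1).$$
By (A2), $c_\phi/\tilde\phi(\xi)\le(1+\epsilon)(1+|\xi|^2)^\tau+C_\epsilon$. Thus $c_\phi\|u_n\|_{\mathcal H}^2\le(1+\epsilon)^2+o(1)$, and (6) gives the claim.

(c) The function $\chi_iw_{i,n}$ just constructed does not rely on (A2). It vanishes on $X_n\cup D^c$, a set that meets every closed ball of radius $h_n$. By (7) and the estimate (8),
$$(1-\epsilon)^2G_{i,n}\le\Lambda h_n^s\,(1+\epsilon+o(1)).\qquad\square$$

Because the sequence of designs was arbitrary, these estimates are uniform. For each $\epsilon>0$, there is $\eta>0$ such that, for every design of mesh norm at most $\eta$, the $G_{i,n}$ are finite and (a) and (b) hold with factors $1\pm\epsilon$.

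### 3.2 Main law for deterministic designs

Write points of $\mathbb R^{2K}$ as $(y',y'')$, with $y',y''\in\mathbb R^K$.

**Theorem 3.1.** *(a) If the $z_i$ are interior points, then for every Borel set $E$,*
$$\limsup_{n\to\infty}h_n^s\log P(Z_n\in E)\le-\inf_E\frac{|y''-y'|^2}{2c_\phi\Lambda}.$$

*(b) Assume (A2). If $a_nG_{i,n}\to b_i\in(0,\infty)$ for every $i$, then $Z_n$ satisfies the LDP with speed $a_n$ and rate $\sum_i(y_i''-y_i')^2/(2c_\phi b_i)$.*

*(c) If the $z_i$ are interior points, there is a dense sequence $x_1,x_2,\dots$ in $D$ such that $h_n^{-s}G_{i,n}\to\Lambda$ for all $i$ along a common subsequence. Hence, under (A2), neither the speed nor the constant in (a) can be improved.*

**Proof:** Part (a) and the upper bound in (b) follow from Proposition 3.1 and (G1), applied to $e_n(z)=f(z)-\hat f_n(z)$.

For the lower bound, let $y=y''-y'$ and let $B$ be a ball centered at $0$. By independence and (G2),
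$$P\big(\hat f_n(z)\in y'+B,\ e_n(z)\in y+B\big)\ge P\big(\hat f_n(z)\in y'+B\big)\,P\big(e_n(z)\in B\big)\,e^{-y^\top\Sigma_n^{-1}y/2}.\tag{9}$$
Since $e_n(z)\to0$ in mean square and $f(z)$ is nondegenerate, the first two factors on the right have positive limits. Proposition 3.1(b) bounds the third. As $B$ can be arbitrarily small, (b) follows.

For (c), let $X\subset D\setminus\{z_1,\dots,z_K\}$ be finite and let $0<\epsilon<\Lambda$. Take a compactly supported $u$ with $[u]\le1$, $u(0)^2\ge\Lambda-\epsilon$, and a zero in every closed unit ball. Put $A=\{u\ne0\}$. For small $r$, the sets $z_i+rA$ are more than $2r$ away from each other, from $X$, and from $D^c$. Every point of $D$ is then within distance $r$ of
$$D'=D\setminus\bigcup_i(z_i+rA).$$
Enlarge $X$ to a finite $\epsilon r$-net $X'\subset D'$. It avoids the $z_i$, has mesh norm at most $(1+\epsilon)r$, and satisfies $G(X'-z_i)\ge(\Lambda-\epsilon)r^s$. Iterate with $\epsilon,r\to0$ and use Proposition 3.1(c). □

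## 4 Extension to random designs

We now make the following assumption.

* **(R)** The points $x_1,x_2,\dots$ are i.i.d. and independent of $f$. Their law has support $D$ and a density $g$ on $\mathbb R^d$ that is continuous and positive at each $z_i$.

Write $g_i=g(z_i)$. Covering $D$ by finitely many small balls shows that, for each $\eta>0$,
$$P(h_n>\eta)\le C_\eta e^{-c_\eta n}\quad\text{for some }c_\eta>0.\tag{10}$$

### 4.1 Analysis of holes in the design

The complement of a finite design has full measure, so (7) cannot be applied to it directly. We first show that a large value of $G$ forces a hole that is visible at a fixed resolution.

Divide $[-j,j]^d$ into closed grid cubes of side $1/j$. Let $V_j(F)$ be the total volume of the cubes that do not meet $F$.

**Lemma 4.1.** *For all $T,\epsilon>0$, there is $j$ such that every $F\subset\mathbb R^d$ satisfies*
$$V_j(F)\ge\min\{T,(G(F)/\Theta)^{d/s}\}-\epsilon.$$

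**Proof:** Suppose that the inequality fails for a set $F_j$, for every $j$. Along a subsequence, $V_j(F_j)\to V<\infty$. There are $u_j\in H^\tau$ vanishing on $F_j$, with $[u_j]\le1$ and
$$u_j(0)^2\ge\Theta\,(V_j(F_j)+\epsilon)^{s/d}.\tag{11}$$

Let $u$ be any locally uniform limit of multiples of the $u_j$, and let $S\subset\{u\ne0\}$ be compact. For large $j$, we have $S\subset[-j,j]^d$, and $u_j$ has no zero on any cube that meets $S$. Hence $|S|\le V$, and therefore $|\{u\ne0\}|\le V$. This excludes case (a) of Lemma 2.1. Passing to a further subsequence, we have $u_j\to u=u^++u^-$ locally uniformly and as tempered distributions, with $|\{u\neq0\}|\le V$.

We claim that $u$ is bounded. Let $B$ be any ball of volume $V+1$. The function $u^+$ is bounded, as are the derivatives of $u^-$ of order $N+1$. So there is a polynomial $p$ of degree at most $N$ with $|u-p|\le C$ on $B$, where $C$ does not depend on $B$. In particular, $|p|\le C$ on $S=B\cap\{u=0\}$, and $|S|\ge1$. The inequality of Brudnyi & Ganzburg (1973) states that
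$$\sup_B|p|\le\big(4d\,|B|/|S|\big)^N\sup_S|p|,$$
which proves the claim.

It follows that $u\in L^2$. The functions $|\xi|^\tau\tilde u_j$ are bounded in $L^2$ and converge to $|\xi|^\tau\tilde u$ as distributions on $\mathbb R^d\setminus\{0\}$. By weak lower semicontinuity, $[u]\le1$. Thus $u\in H^\tau$, and (7) gives $u(0)^2\le\Theta V^{s/d}$. This contradicts (11). □

Define
$$W_n=n\sum_ig_i\,(G_{i,n}/\Theta)^{d/s}.$$

**Lemma 4.2.** *Assume (R), and let $a_n\to\infty$ with $a_n=o(n)$.*

*(a) For every $t>0$, $\limsup a_n^{-1}\log P(W_n\ge ta_n)\le-t$.*

*(b) For all $v_1,\dots,v_K,\epsilon>0$, there are deterministic sets $A_n$ with $\int_{A_n}g\sim(a_n/n)\sum_ig_iv_i$ such that*
$$X_n\cap A_n=\emptyset\quad\Longrightarrow\quad G_{i,n}\ge(1-\epsilon)\,\Theta\,(v_ia_n/n)^{s/d}\ \text{ for all }i.$$

**Proof:** Put $r_n=(a_n/n)^{1/d}$, so that $r_n\to0$.

(a) Apply Lemma 4.1, with $T=t/\min_ig_i$, to the sets $(X_n-z_i)/r_n$. If $W_n\ge ta_n$, there are unions $S_1,\dots,S_K$ of grid cubes such that
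$$\sum_ig_i|S_i|\ge t-\epsilon\sum_ig_i$$
and $X_n$ avoids $\bigcup_i(z_i+r_nS_i)$. The number of possible tuples $(S_i)$ does not depend on $n$. For each tuple, the sets $z_i+r_nS_i$ are eventually disjoint, so the probability of avoiding them is
$$\Big(1-r_n^d\Big(\sum_ig_i|S_i|+o(1)\Big)\Big)^n=\exp\Big(-a_n\Big(\sum_ig_i|S_i|+o(1)\Big)\Big).$$
Take a union bound and let $\epsilon\to0$.

(b) By Lemma 2.3, there is $u$ with $[u]\le1$ and $u(0)^2\ge(1-\epsilon)\Theta$ that vanishes outside a bounded set $A$ of measure $1$. Take $A_n=\bigcup_i(z_i+r_nv_i^{1/d}A)$ and use (7). □

### 4.2 Main law for random designs

With $\kappa$ as in (4), define
$$I(y)=\inf_{v_1,\dots,v_K>0}\ \sum_i\Big(\frac{y_i^2}{2c_\phi\Theta\,v_i^{s/d}}+g_iv_i\Big)=\kappa\sum_ig_i^{\frac s{d+s}}\,|y_i|^{\frac{2d}{d+s}}.\tag{12}$$
The second equality is elementary minimization in each $v_i$.

**Theorem 4.1.** *Assume (A2) and (R). Let $\delta_n>0$ satisfy $n^{s/(2d)}\delta_n\to\infty$ and $\delta_n/\sqrt n\to0$. Then $(\hat f_n(z),e_n(z)/\delta_n)$ satisfies the LDP with speed*
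$$a_n=n^{\frac s{d+s}}\,\delta_n^{\frac{2d}{d+s}}$$
*and rate $(y',y)\mapsto I(y)$. In particular, $Z_n$ satisfies the LDP with speed $n^{s/(d+s)}$ and rate $I(y''-y')$. The upper bounds do not require (A2).*

**Proof:** The conditions on $\delta_n$ say that $a_n\to\infty$ and $a_n=o(n)$. Also,
$$(a_n/n)^{s/d}=\delta_n^2/a_n.\tag{13}$$
Fix $\epsilon\in(0,1)$, and take $\eta$ as in the remark after Proposition 3.1.

*Upper bound.* By (10), we may work on the event $\{h_n\le\eta\}$, where $0<G_{i,n}<\infty$ almost surely. Choose $v_i=(n/a_n)(G_{i,n}/\Theta)^{d/s}$ in (12). By (13),
$$a_nI\big(e_n(z)/\delta_n\big)\le Y_n+W_n,\qquad Y_n=\sum_i\frac{e_n(z_i)^2}{2c_\phi G_{i,n}}.$$
Given the design, (G1) shows that $2Y_n/(1+\epsilon)$ is dominated by a chi-square variable with $K$ degrees of freedom.

For $t>0$ and an integer $M$, the event $\{Y_n+W_n\ge ta_n\}$ is covered by the events
$$\{W_n\ge jta_n/M,\ \ Y_n\ge(M-j-1)ta_n/M\},\qquad0\le j<M.$$
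Conditioning on the design and applying Lemma 4.2(a), we obtain
$$\limsup_n\frac1{a_n}\log P\big(I(e_n(z)/\delta_n)\ge t\big)\le-\frac{t\,(1-1/M)}{1+\epsilon}.$$
Let $M\to\infty$ and $\epsilon\to0$. For a given set $E$, take $t$ to be the infimum of the rate over $E$.

*Lower bound.* Fix $(y',y)$, a ball $B$ centered at $0$, numbers $v_i>0$, and $T>\sum_ig_iv_i$. With $A_n$ from Lemma 4.2(b), consider the design event
$$\Omega_n=\{X_n\cap A_n=\emptyset,\ \ W_n\le Ta_n,\ \ h_n\le\eta\}.$$
The first condition has probability $\exp(-a_n(\sum_ig_iv_i+o(1)))$. By Lemma 4.2(a) and (10), the other two fail with exponentially smaller probability. Hence $P(\Omega_n)$ has the same logarithmic asymptotics.

On $\Omega_n$, we have
$$(1-\epsilon)\,\Theta\,v_i^{s/d}\,\delta_n^2/a_n\le G_{i,n}\le C\delta_n^2/a_n.$$
Thus both $e_n(z)$ and $e_n(z)/\delta_n$ tend to $0$ in conditional mean square, uniformly over designs in $\Omega_n$. Apply (9) with $e_n/\delta_n$ in place of $e_n$, together with Proposition 3.1(b). For some $c>0$ and all large $n$, this gives on $\Omega_n$
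$$P\big(\hat f_n(z)\in y'+B,\ e_n(z)/\delta_n\in y+B\ \big|\ X_n\big)\ge c\,\exp\Big(-a_n\sum_i\frac{y_i^2}{2(1-\epsilon)^2c_\phi\Theta v_i^{s/d}}\Big).$$
Multiply by $P(\Omega_n)$, take logarithmic limits, let $\epsilon\to0$, and optimize over the $v_i$.

The statement about $Z_n$ is the case $\delta_n=1$ after an invertible linear change of coordinates. □

## 5 Applications: pairwise comparisons and estimation error

Fix $\delta>0$ and distinct points $z_1=x$ and $z_2=x^*$.

### 5.1 False ordering under deterministic designs

Let $\sigma_n^2=\operatorname{Var}(e_n(x)-e_n(x^*))$, and let $p$ be the density of $f(x)-f(x^*)$.

**Theorem 5.1.** *Suppose that $h_n\to0$ and that no $X_n$ contains both $x$ and $x^*$. Then*
$$\pi_n(x,x^*)\sim\frac{p(-\delta)}{P(f(x)\ge f(x^*))}\cdot\frac{\sigma_n^3}{\sqrt{2\pi}\,\delta^2}\,e^{-\delta^2/(2\sigma_n^2)}.$$
*Under (A2), relation (1) holds. If $x$ and $x^*$ are interior points, then (2) holds, and under (A2) some dense sequence attains equality in (2).*

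**Proof:** The density $p_n$ of $\hat f_n(x)-\hat f_n(x^*)$ converges uniformly to $p$. Let $\bar\Phi$ be the standard normal tail function. By independence,
$$P\big(\hat f_n(x)\le\hat f_n(x^*)-\delta,\ f(x)\ge f(x^*)\big)=\int_\delta^\infty p_n(-t)\,\bar\Phi(t/\sigma_n)\,dt.$$
As $\sigma_n\to0$, the measure $\bar\Phi(t/\sigma_n)\,dt$ on $[\delta,\infty)$ concentrates at $\delta$. By Mills' ratio, its mass is asymptotic to $(2\pi)^{-1/2}\sigma_n^3\delta^{-2}e^{-\delta^2/(2\sigma_n^2)}$. This proves the first claim, and hence $\log\pi_n\sim-\delta^2/(2\sigma_n^2)$. The remaining claims follow from Proposition 3.1 and Theorem 3.1(c). □

### 5.2 False ordering and estimation error under random designs

Define
$$\bar g=\inf\{g_1v_1+g_2v_2:\ v_1,v_2>0,\ v_1^{s/d}+v_2^{s/d}=1\}.$$
Substituting $t_i=v_i^{s/d}$, and using concavity when $s\ge d$ and Hölder's inequality when $s<d$, we find
$$\bar g=\begin{cases}\min\{g(x),g(x^*)\},&s\ge d,\\[4pt]\big(g(x)^{-\frac s{d-s}}+g(x^*)^{-\frac s{d-s}}\big)^{-\frac{d-s}s},&s<d.\end{cases}$$
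So the cheapest way to cause a false ordering is a single hole at the less densely sampled point when $s>d$, and a hole at each point when $s<d$.

**Theorem 5.2.** *Assume (A2) and (R). Then (4) holds. Moreover, for $\delta_n$ as in Theorem 4.1,*
$$\log P\big(|\hat f_n(x)-f(x)|\ge\delta_n\big)\sim-\kappa\,\big(ng(x)\big)^{\frac s{d+s}}\,\delta_n^{\frac{2d}{d+s}}.$$

**Proof:** The second claim is Theorem 4.1 with $K=1$. For the first, take
$$E=\{y_1'\le y_2'-\delta,\ y_1''\ge y_2''\}.$$
The map $y=y''-y'$ sends $E$ onto $\{y_1-y_2\ge\delta\}$ and its interior onto $\{y_1-y_2>\delta\}$. Since $I$ is continuous, the two bounds in the LDP coincide. Minimizing first over $y$ in (12), we find that the common infimum is
$$\inf_{v_1,v_2>0}\Big(\frac{\delta^2}{2c_\phi\Theta\,(v_1^{s/d}+v_2^{s/d})}+g_1v_1+g_2v_2\Big)=\inf_{v>0}\Big(\frac{\delta^2}{2c_\phi\Theta\,v^{s/d}}+\bar gv\Big)=\kappa\,\bar g^{\frac s{d+s}}\delta^{\frac{2d}{d+s}}.$$
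The conditioning event has a fixed positive probability, so (4) follows. □

When $s>d$, the speed $n^{s/(d+s)}$ is smaller than $(n/\log n)^{s/(2d)}$. The random-design rate of Li and Ryzhov must then be read conditionally on the design. The next result gives the exact answer under that reading.

**Theorem 5.3.** *Assume (A2) and (R). Then (3) holds almost surely.*

**Proof:** Let $a_n=\log\log n$. Almost every design satisfies the hypotheses of Theorem 5.1. By (1), it suffices to show that
$$\limsup_n\,(n/a_n)^{s/d}\,(G_{1,n}+G_{2,n})=\Theta\,\bar g^{-s/d}\quad\text{almost surely}.\tag{14}$$

By the definition of $\bar g$,
$$G_{1,n}+G_{2,n}\le\Theta\,\big(W_n/(n\bar g)\big)^{s/d}.$$
For $n_j=\lceil(1+\epsilon)^j\rceil$, Lemma 4.2(a) gives $P(W_{n_j}\ge(1+\epsilon)a_{n_j})\le j^{-1-\epsilon+o(1)}$, which is summable. Each $G_{i,n}$ is nonincreasing in $n$. By the Borel–Cantelli lemma, the left side of (14) is therefore at most $(1+\epsilon)^{2s/d}\,\Theta\,\bar g^{-s/d}$.

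Conversely, choose $v_1,v_2>0$ with
$$g_1v_1+g_2v_2=1-\epsilon,\qquad v_1^{s/d}+v_2^{s/d}\ge\big((1-2\epsilon)/\bar g\big)^{s/d}.$$
Take $A_n$ from Lemma 4.2(b), and now let $n_j=j^{2j}$. The events
$$\{x_l\notin A_{n_j}\text{ for all }n_{j-1}<l\le n_j\}$$
are independent and have probabilities $j^{-1+\epsilon+o(1)}$. Hence infinitely many of them occur. The probability that $X_{n_{j-1}}$ meets $A_{n_j}$ is $O(n_{j-1}a_{n_j}/n_j)=O(j^{-2}\log j)$, which is summable. Thus $X_{n_j}\cap A_{n_j}=\emptyset$ infinitely often, and the left side of (14) is at least $(1-\epsilon)(1-2\epsilon)^{s/d}\,\Theta\,\bar g^{-s/d}$. Letting $\epsilon\to0$ along a sequence completes the proof. □

### 5.3 Explicit rates for Matérn kernels

The Matérn kernel with variance $1$, smoothness $\nu$ and length scale $\ell$ has
$$\tilde\phi(\xi)=c_\phi\,(\ell^{-2}+|\xi|^2)^{-\nu-d/2},\qquad c_\phi=\frac{2^d\pi^{d/2}\,\Gamma(\nu+d/2)}{\Gamma(\nu)\,\ell^{2\nu}}.$$
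For $\nu=1/2$ and for $3/2\le\nu\le5/2$, formula (5) gives, in every dimension,
$$c_\phi\Theta=\frac{\Gamma(d/2)}{\Gamma(\nu+1)\,\Gamma(\nu+d/2)}\,\big(2\ell\,\omega_d^{1/d}\big)^{-2\nu}.$$
For example, take $\nu=5/2$, $\ell=1$, and uniform random points in $[0,1]^2$. For any two distinct interior points,
$$\log\pi_n(x,x^*)\sim-\frac{7\pi}5\Big(\frac{1125}8\Big)^{2/7}\delta^{4/7}\,n^{5/7}.$$

## 6 A sharp isoperimetric inequality

In this section, $\nu=s/2$ lies in $(0,\frac12]\cup[\frac32,\frac52]$, and $\tau=\nu+d/2\ge1$.

Symmetric decreasing rearrangement does not control $[u]$ when $\tau>1$. We instead reduce the problem to rays and lower its order by a differential operator. We then close the gaps in the support on each ray. The first step uses spherical harmonics and the Mellin transform, as in the work of Yafaev (1999) on Hardy–Rellich inequalities. The last step is modeled on the radial symmetrization of Marcus (1964).

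The value of the constant for a ball is known from Boggio's formula for the Green function (see Dipierro & Grunau, 2017). Watanabe et al. (2011) treat intervals and integer $\tau$. The point of Theorem 6.1 is that no other set of the same volume does better.

Recall that $N=\lfloor\tau\rfloor$. Put $\beta=\tau-N\in[0,1)$ and $\alpha=N-\nu/2$. We have $N\ge1$, and $N\ge2$ if $\nu\ge3/2$, so $\alpha>0$. The product formula for the Gamma function gives
$$\psi(\lambda):=\left|\frac{\Gamma(\alpha+\beta+i\lambda/2)}{\Gamma(\alpha+i\lambda/2)}\right|^2=\psi(0)\prod_{j\ge0}\frac{1+\lambda^2/(2\alpha+2j)^2}{1+\lambda^2/(2\alpha+2\beta+2j)^2}.\tag{15}$$
Every factor is at least $1$. For $V\in L^2(\mathbb R)$, define
$$Q(V)=\frac1{2\pi}\int\psi(\lambda)\,|\tilde V(\lambda)|^2\,d\lambda\ \ge\ \psi(0)\|V\|_2^2.$$
For a function $u$ and a unit vector $\theta$, set
$$U_\theta(t)=u(e^t\theta),\qquad T_\theta=\prod_{j=1}^{N-1}\big(j-\tfrac12\partial_t\big)U_\theta,\qquad V_\theta=-\tfrac12e^{-\nu t}\,T_\theta'.$$
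Below, $d\theta$ is surface measure on the unit sphere, or counting measure if $d=1$.

**Lemma 6.1.** *Let $u\in H^\tau$, and suppose that $\nabla u(0)=0$ if $\nu\ge3/2$. For almost every $\theta$, we have $U_\theta\in H^N_{\rm loc}(\mathbb R)$ and*
$$\Gamma(N)\,u(0)=T_\theta(t_0)+2\int_{-\infty}^{t_0}e^{\nu t}V_\theta(t)\,dt\quad\text{for all }t_0\in\mathbb R.\tag{16}$$
*Moreover,*
$$[u]^2\ge4^\tau\int Q(V_\theta)\,d\theta.\tag{17}$$

**Proof:** First let $u\in C_c^\infty$. Then (16) holds because $T_\theta(t)\to(N-1)!\,u(0)$ as $t\to-\infty$.

For $\operatorname{Re}\zeta<0$, let $M_\theta(\zeta)=\int U_\theta(t)e^{-\zeta t}dt$. Integration by parts gives
$$\int e^{(\nu-\zeta)t}\,V_\theta(t)\,dt=\frac{\Gamma(N-\zeta/2)}{\Gamma(-\zeta/2)}\,M_\theta(\zeta).\tag{18}$$
As $t\to-\infty$, Taylor expansion of $u$ gives $e^{\nu t}V_\theta=O(e^t)$, uniformly in $\theta$. If $\nu\ge3/2$, this improves to $O(e^{3t})$: the linear term of $u$ vanishes, and the factor $1-\frac12\partial_t$ annihilates the quadratic term. In either case, (18) continues $M_\theta$ meromorphically to a half-plane containing the line $\operatorname{Re}\zeta=\nu$.

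Let $Y$ run through a real orthonormal basis of spherical harmonics, and let $l$ denote its degree. For $-d<\operatorname{Re}\zeta<0$, the Fourier transform of $|y|^{-d-\zeta}Y(y/|y|)$ is
$$i^{-l}\,\pi^{d/2}\,2^{-\zeta}\,\frac{\Gamma((l-\zeta)/2)}{\Gamma((l+d+\zeta)/2)}\,|\xi|^\zeta\,Y(\xi/|\xi|)$$
(Stein & Weiss, 1971, Chapter IV, Theorem 4.1). By Parseval's formula,
$$M_Y(\zeta):=\int M_\theta(\zeta)Y(\theta)\,d\theta=\frac{i^l\,\pi^{d/2}\,2^{-\zeta}}{(2\pi)^d}\,\frac{\Gamma((l-\zeta)/2)}{\Gamma((l+d+\zeta)/2)}\int\tilde u(\xi)\,|\xi|^\zeta\,Y(\xi/|\xi|)\,d\xi.$$
The last integral is analytic for $\operatorname{Re}\zeta>-d$. So the identity remains valid at $\zeta=\nu+i\lambda$ with $\lambda\ne0$. Plancherel's theorem in the variable $\log|\xi|$ now yields
$$[u]^2=\frac{4^\tau}{2\pi}\sum_Y\int b_l\,|M_Y(\zeta)|^2\,d\lambda,\qquad b_l=\left|\frac{\Gamma((l+d+\zeta)/2)}{\Gamma((l-\zeta)/2)}\right|^2,\quad\zeta=\nu+i\lambda.\tag{19}$$

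We claim that $b_l\ge b_0$ for all $l$. Since
$$b_{l+2}/b_l=|l+d+\zeta|^2/|l-\zeta|^2\ge1,$$
it suffices to treat $l=1$. Put $q(a)=|\Gamma(a+\frac12+\frac{i\lambda}2)/\Gamma(a+\frac{i\lambda}2)|^2$. The reflection formula gives
$$\frac{b_1}{b_0}=\frac{\cosh\pi\lambda+\cos\pi\nu}{\cosh\pi\lambda-\cos\pi\nu}\cdot\frac{q((d+\nu)/2)}{q((1+\nu)/2)}.$$
The first factor is at least $1$, because $\cos\pi\nu\ge0$ in our range. For the second, the integral formula for the digamma function gives
$$(\log q)'(a)=\int_0^\infty\frac{e^{-(a-1/4)t}}{\cosh(t/4)}\,\cos(\lambda t/2)\,dt.$$
For $a\ge1/4$ this is nonnegative, since $e^{-(a-1/4)|t|}$ and $1/\cosh(t/4)$ are positive definite functions, and hence so is their product. The claim follows.

Replace $b_l$ by $b_0$ in (19) and apply Parseval's identity on the sphere. By (18), $b_0|M_\theta(\nu+i\lambda)|^2=\psi(\lambda)|\tilde V_\theta(\lambda)|^2$. This proves (17) for smooth $u$.

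For general $u$, take $u_n\in C_c^\infty$ converging to $u$ in $H^\tau$. If $\nu\ge3/2$, then $H^\tau$ embeds in $C^1$, so $\nabla u_n(0)\to0$. We arrange $\nabla u_n(0)=0$ by subtracting $\chi(y)\,\nabla u_n(0)\cdot y$, for a fixed cutoff $\chi$ equal to $1$ near $0$.

Applied to differences, (17) shows that the corresponding functions $V_{n,\theta}$ are Cauchy in the norm $(\int Q\,d\theta)^{1/2}$. Also, $u_n\to u$ in $H^N$. Along a subsequence, for almost every $\theta$, we therefore have $U_{n,\theta}\to U_\theta$ in $H^N_{\rm loc}$ and $Q(V_{n,\theta}-V_\theta)\to0$. Both (16) and (17) pass to the limit. □

**Lemma 6.2.** *Let $S\subset\mathbb R$ be open and bounded above, and suppose that it contains a left half-line. Put*
$$t_0=\sup\{t:\ |(-\infty,t)\setminus S|=0\},\qquad\rho=d\int_Se^{dt}\,dt.$$
*If the real function $V\in L^2(\mathbb R)$ vanishes almost everywhere outside $S$, then*
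$$\Big(\int_{-\infty}^{t_0}e^{\nu t}|V(t)|\,dt\Big)^2\le\frac{\Gamma(N)^2}{2\nu\,\Gamma(\tau)^2}\,\rho^{s/d}\,Q(V).$$

**Proof:** We may assume that $Q(V)<\infty$. The map
$$c(t)=t-|(-\infty,t)\setminus S|$$
is $1$-Lipschitz and is the identity on $(-\infty,t_0]$. Up to null sets, it is a measure-preserving bijection from $S$ onto a half-line $(-\infty,t_1)$. Since $c(t)\le t$, we have $e^{dt_1}\le\rho$. Define $V^*(c(t))=|V(t)|$ for $t\in S$, and $V^*=0$ elsewhere.

We first show that $Q(V^*)\le Q(V)$. If $\beta=0$, then $\psi=1$ and this is clear. Otherwise, truncate the product (15) after $M$ factors, and call the resulting symbol and form $\psi_M$ and $Q_M$. As a rational function of $\lambda^2$, the symbol $\psi_M$ has interlacing negative zeros and poles, with a zero closest to the origin. All its residues are therefore negative, so
$$\psi_M(\lambda)=A-\sum_{j<M}\frac{c_j}{\lambda^2+(2\alpha+2\beta+2j)^2},\qquad c_j>0.$$
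Consequently,
$$Q_M(V)=A\|V\|_2^2-\iint k_M(|t-t'|)\,V(t)V(t')\,dt\,dt',$$
where $k_M$ is a positive combination of decreasing exponentials. Passing to $V^*$ preserves the $L^2$ norm. It does not decrease the double integral, because $c$ does not increase distances. Hence $Q_M(V^*)\le Q_M(V)$, and monotone convergence gives $Q(V^*)\le Q(V)$.

Now define, for $\operatorname{Re}\zeta>0$,
$$F(\zeta)=\frac{\Gamma(\alpha+\beta+\zeta/2)}{\Gamma(\alpha+\zeta/2)}\int_{-\infty}^{t_1}V^*(t)\,e^{\zeta(t-t_1)}\,dt.$$
The Gamma ratio is analytic and $O(1+|\zeta|^\beta)$. So, for $\epsilon>0$, the function $F(\zeta)/(1+\epsilon\zeta)$ lies in the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, it is the Laplace transform of a function on $(0,\infty)$ whose squared $L^2$ norm is at most $Q(V^*)$. Applying Cauchy–Schwarz and letting $\epsilon\to0$ gives
$$F(\nu)^2\le Q(V^*)/(2\nu).$$
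On the other hand, $\alpha+\nu/2=N$, and $V^*=|V|$ almost everywhere on $(-\infty,t_0)$. Therefore
$$F(\nu)\ge\frac{\Gamma(\tau)}{\Gamma(N)}\,e^{-\nu t_1}\int_{-\infty}^{t_0}e^{\nu t}|V(t)|\,dt.$$
Since $e^{2\nu t_1}\le\rho^{s/d}$, the lemma follows. □

**Theorem 6.1.** *Let $\nu\in(0,\frac12]\cup[\frac32,\frac52]$ and $\tau=\nu+d/2\ge1$. Every $u\in H^\tau$ with $|\{u\ne0\}|\le\omega_d$ satisfies*
$$\|u\|_\infty^2\le\frac{\Gamma(d/2)}{4^\tau\,\pi^{d/2}\,\nu\,\Gamma(\tau)^2}\,[u]^2.$$
*Equality holds for a nonzero function supported in the closed unit ball. Hence $\Theta$ is given by (5).*

**Proof:** By truncation as in Lemma 2.3, and then translation, we may assume that $u$ has compact support and $|u(0)|=\|u\|_\infty>0$. Then $\nabla u(0)=0$ if $\nu\ge3/2$, so Lemma 6.1 applies.

Let $S_\theta=\{t:U_\theta(t)\ne0\}$, and define $t_0(\theta)$ and $\rho(\theta)$ as in Lemma 6.2. Weak derivatives vanish almost everywhere on the zero set of a Sobolev function. Thus, for almost every $\theta$, $V_\theta$ vanishes almost everywhere outside $S_\theta$. Moreover, $U_\theta$ is of class $C^{N-1}$ and its zeros accumulate at $t_0(\theta)$. Rolle's theorem then gives $T_\theta(t_0(\theta))=0$. From (16) and Lemma 6.2,
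$$Q(V_\theta)\ge\tfrac12\,\nu\,\Gamma(\tau)^2\,u(0)^2\,\rho(\theta)^{-s/d}.$$
The mean of $\rho$ over the sphere is $|\{u\ne0\}|/\omega_d\le1$. By Jensen's inequality, the mean of $\rho^{-s/d}$ is at least $1$. The sphere has measure $d\omega_d=2\pi^{d/2}/\Gamma(d/2)$, so (17) gives the inequality.

For equality, take
$$u(y)=\int_{|y|}^1(r^2-|y|^2)^{\tau-1}\,r^{1-d}\,dr\quad\text{for }|y|\le1,$$
and $u=0$ elsewhere. Then $u(0)=1/s$. Put $\mu=\tau-1+d/2$, and let $J_\mu$ be the Bessel function. The Fourier transform of $(r^2-|y|^2)^{\tau-1}1_{\{|y|<r\}}$ is
$$(2\pi)^{d/2}\,2^{\tau-1}\,\Gamma(\tau)\,(r/|\xi|)^\mu\,J_\mu(r|\xi|)$$
(Stein & Weiss, 1971, Chapter IV, Theorem 4.15). So $|\xi|^\mu\tilde u$ is $(2\pi)^{d/2}2^{\tau-1}\Gamma(\tau)$ times the Hankel transform of order $\mu$ of $r^{\mu-d}1_{(0,1)}(r)$. That transform is an isometry of $L^2(r\,dr)$, and $2\tau-2\mu+d-1=1$. Hence
$$[u]^2=4^{\tau-1}\,\Gamma(\tau)^2\,d\omega_d\int_0^1r^{s-1}\,dr=\frac{4^{\tau-1}\,\Gamma(\tau)^2\,d\omega_d}{s}.$$
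Thus $u\in H^\tau$, and $u(0)^2/[u]^2$ equals the stated constant. Rescaling to unit volume gives (5). □

## 7 Conclusion

For kernels with a power-law spectral tail, the error probabilities of GP regression obey two-sided laws in which the kernel enters only through $s$ and $c_\phi$. A deterministic design enters through the functional $G$, and the mesh norm describes only the worst case. For a random design, rare errors are caused by holes near the points of interest. This changes both the speed and the form of the rate function.

Some questions remain open. We characterize $\Lambda$ variationally but do not compute it. The laws (3) and (4) hold for all $s>0$, but we prove the closed form (5) only in the range of Theorem 6.1; we conjecture that it holds for all $s$. The constants in (2)–(4) are established only at interior points. Finally, the Gaussian kernel satisfies (A1) but not (A2), so only our upper bounds apply to it.
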